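# A Short Proof of the CU-UCB Regret Bound for Asynchronous Federated Learning, with a Corrected Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** CU-UCB, proposed by Chu et al., schedules devices in asynchronous federated learning by combining virtual queues with confidence bounds. Its main guarantee bounds the time-average regret by a queue term plus a learning term. We give a short, self-contained proof. One inequality splits the cost of a round into three terms, which are handled by weak duality, a telescoping sum and one confidence event. No optimal stationary policy, linear program or strict feasibility condition is needed, and the only quoted inequality from probability is Hoeffding's. The learning term is smaller than the printed one. The queue term has to change, because the theorem as printed is false: we give a counterexample with 30 devices holding 100 samples each. We prove the corrected theorem for all parameter values and show that its queue coefficient is best possible up to a factor $1-1/N$, where $N$ is the number of devices. We also recover the printed inequality verbatim when the control parameter is large enough to balance the two terms.

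## I. Introduction

A digital twin of an industrial Internet of Things (IoT) network is built from data held by many devices. Asynchronous federated learning (FL) lets an edge server train such a model without collecting the data or waiting for the slowest device. In every round, however, the server must call on a device before knowing how much energy and time the call will take. It must also give each device a minimum share of the training.

Chu et al. [1] treat this task as a multi-armed bandit with long-term quotas and solve it with the client utility-based upper confidence bound (CU-UCB) algorithm. Their main theorem [1, Theorem 4] asserts that the time-average regret after $T$ rounds satisfies

$$
R(T)\le \frac{Nd^2}{2V}+\frac{2\sqrt{6NT\ln T}+4N}{T}. \tag{1}
$$

Here $N$ is the number of devices, $d$ is the quota and $V$ is the control parameter. The last two are written $D_{\min}$ and $\tilde V$ in [1].

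The proof in [1] compares CU-UCB with an optimal policy and then with an oracle policy. It takes the bounds on the two resulting error sums from Li, Liu and Ji [2], so a complete proof is considerably longer than the printed one. It also contains an error. Its drift inequality charges $d^2/2$ to every queue, whereas the queue of a selected device with $D_n$ samples contributes $(D_n-d)^2/2$. As we show, (1) is false in general. Our contributions are the following.

1. We give a three-step proof of the regret bound, with the drift constant corrected and with $2\sqrt6$ and $4$ lowered to $2+\sqrt6$ and $3$.
2. We deduce (1) exactly as printed whenever its drift constant is valid, and also under the usual tuning of $V$ for sublinear regret.
3. We show that the correction is unavoidable. No function of $N$ and $d$ alone can replace $Nd^2/2$. The coefficient $d\sum_nD_n$ is always valid and is sharp up to a factor $1-1/N$.

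Section II reviews earlier proofs and the origin of our tools. Section III fixes the model, and Section IV states the algorithm and the results. Section V evaluates the counterexample, and Section VI concludes. The proof of the main theorem is Appendix A, which does not use the other appendices.

## II. Related Works

We discuss the existing analyses of this type of algorithm first, and then the ideas that we borrow.

### A. Bandits with Virtual Queues

The closest work is that of Li, Liu and Ji [2], who study sleeping bandits with minimum selection fractions along the lines of Hsu et al. [3]. They first reduce the benchmark to a stationary randomized policy, referring to the proof of [4, Theorem 4.5], and describe the best such policy by a linear program. They then compare drifts with that policy, pass to an oracle, and bound two error sums separately. In their model a selection removes one unit from a queue, so the constant $N/2$ in their bound is correct.

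Xia et al. [5] apply this type of algorithm to FL. Huang et al. [6] follow the same route for Thompson sampling and split the error into four sums. Liu et al. [7] also control constraint violation, using a tightened linear program and Slater's condition. Gollapudi et al. [8] combine a quadratic drift with a single confidence event, for a different algorithm with one constraint and no unavailable arms.

Compared with [1] and [2], our proof drops the reduction to stationary policies, the linear program and the drift comparison with an optimal policy. The oracle survives only as a minimum inside one inequality, and its error sum needs no separate estimate.

### B. Duality and Confidence Bounds

Our individual tools are known. Squaring the queue recursion is the basic step of Lyapunov optimization [4]. Huang and Neely [9] study the backlog as a Lagrange multiplier. Weak duality at the current multiplier is used by Chen, Ling and Giannakis [10] and by Balseiro, Lu and Mirrokni [11], in settings where costs are seen before acting. Confidence bounds of the form used here go back to Auer et al. [12], and arguing on one good event is a textbook device [13, Chapter 1]. What we add is their combination into a short proof for CU-UCB, together with the counterexample and the sharp queue coefficient.

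## III. System Model

Device $n\in\mathcal N=\{1,\dots,N\}$ holds $D_n$ samples, and $D_{\max}=\max_nD_n$. In round $t$ the server sees a nonempty set $\mathcal N_A(t)$ of available devices and selects $n(t)\in\mathcal N_A(t)$. It then observes and pays the cost $\Omega_{n(t)}(t)$. We write $x_n(t)=\mathbf 1\{n(t)=n\}$.

In [1], $\Omega_n(t)$ is a convex combination of normalized latency and normalized energy after power control. Constraints C5 and C6 there place it in $[0,1]$, and nothing else about the physical layer is needed. The stochastic assumptions are implicit in [1]. We take them from [2], on which its proof relies.

**Assumption 1 (Costs).** The vector $(\Omega_n(t))_{n\in\mathcal N}\in[0,1]^N$ has a fixed distribution with mean $(s_n)_{n\in\mathcal N}$. It is independent of everything up to and including the selection in round $t$.

**Assumption 2 (Availability).** The set $\mathcal N_A(t)$ has a fixed distribution and is independent of everything before round $t$.

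Remark 2 explains how Assumption 2 can be relaxed.

## IV. Problem Formulation

### A. Benchmark and Regret

Fix a quota $d>0$. A policy may be randomized, may use the past, and may know both distributions. It is *feasible* if

$$
\liminf_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E[D_nx_n(t)]\ge d\qquad\text{for all }n\in\mathcal N. \tag{2}
$$

We assume that a feasible policy exists. This forces $\sum_n d/D_n\le1$, and in particular $D_n\ge d$.

By Assumption 1, the expected cost of round $t$ is $\mathbb E[s_{n(t)}]$. Let $s^*$ be the infimum of $\liminf_{H\to\infty}\frac1H\sum_{t\le H}\mathbb E[s_{n(t)}]$ over feasible policies. The time-average regret is

$$
R(T)=\frac1T\sum_{t=1}^T\mathbb E[s_{n(t)}]-s^*. \tag{3}
$$

### B. Device Selection

CU-UCB maintains virtual queues with $Q_n(1)=0$ and

$$
Q_n(t+1)=\max\{Q_n(t)+d-D_nx_n(t),\,0\}. \tag{4}
$$

Let $\Gamma_n(t)$ count the selections of device $n$ in rounds $1,\dots,t$, and let $\bar s_n(t)$ be the mean of the costs observed at those selections. Put $\tilde s_n(t)=0$ if $\Gamma_n(t-1)=0$, and otherwise

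$$
\tilde s_n(t)=\max\left\{\bar s_n(t-1)-\sqrt{\frac{3\ln t}{2\Gamma_n(t-1)}},\ 0\right\}. \tag{5}
$$

Thus $\tilde s_n(t)\in[0,1]$. With ties broken arbitrarily, the algorithm selects

$$
n(t)\in\arg\min_{m\in\mathcal N_A(t)}\bigl(V\tilde s_m(t)-Q_m(t)D_m\bigr). \tag{6}
$$

### C. Algorithm Analysis

From now on $R(T)$ is the regret of CU-UCB under Assumptions 1 and 2. The main result is the corrected form of [1, Theorem 4].

**Theorem 1.** *Let $B=\frac12\bigl[(N-1)d^2+(D_{\max}-d)^2\bigr]$. For every $V>0$ and $T\ge1$,*

$$
R(T)\le\frac BV+\frac{(2+\sqrt6)\sqrt{NT\ln T}+3N}{T}. \tag{7}
$$

*Proof:* Given in Appendix A. ∎

The saving in the learning term can pay for the correction to the queue term.

**Corollary 1.** *Inequality (1) holds as printed in each of the following cases:*

1. *$D_{\max}\le2d$;*
2. *$T\ge2$ and $V\ge\frac94B\sqrt{T/(N\ln T)}$.*

*Proof:* In the first case $B\le Nd^2/2$. In the second, $B/V\le\frac49\sqrt{NT\ln T}/T$, and $2+\frac49<\sqrt6$. ∎

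**Remark 1.** The first case is exactly the condition under which $Nd^2/2$ bounds the quadratic drift term $\frac12\sum_n(d-D_nx_n)^2$ for every selection, as [1, Appendix D] requires. Feasibility allows this only for $N\le2$. The second case covers every instance once $V$ reaches the order $\sqrt{T/\ln T}$. This is the tuning at which a bound of the form (1) gives cumulative regret of order $\sqrt{T\ln T}$.

The next two results identify the right queue coefficient when the datasets are large compared with the quota.

**Theorem 2.** *Theorem 1 remains true with $B$ replaced by $d\sum_nD_n$.*

*Proof:* Given in Appendix B. ∎

**Theorem 3.** *Let $N\ge2$, $K\ge1$ and $D\ge K+N$ be integers. Take $d=1$, $V=KD$ and $D_n=D$ for all $n$, and let all devices always be available. Suppose that $s_n=s_1+\Delta$ for $n\ge2$, where $\Delta>0$. Then, for every multiple $T$ of $K+N$,*

$$
R(T)\ge(N-1)\Delta\left(\frac1{K+N}-\frac1D\right). \tag{8}
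$$

*Proof:* Given in Appendix C. ∎

Suppose that a bound $R(T)\le C/V+o(1)$ holds on this instance as $T\to\infty$. With $\Delta=1$ and $D=K^2$, (8) gives

$$
\frac{C}{d\sum_nD_n}\ge\frac{N-1}{N}\left(\frac K{K+N}-\frac1K\right)\longrightarrow1-\frac1N\qquad(K\to\infty).
$$

So the coefficient in Theorem 2 cannot be multiplied by any constant smaller than $1-1/N$. Since $N$ and $d$ stay fixed while $\sum_nD_n\to\infty$, no coefficient depending only on $N$ and $d$ is valid.

**Remark 2.** Assumption 2 is used only in Step 1 of Appendix A. For an arbitrary, even history-dependent, availability process, the conclusion of that step is immediate if there are selections $x^*(t)$ from the sets $\mathcal N_A(t)$ with

$$
\sum_{t=1}^T\sum_n\mathbb E[s_nx_n^*(t)]\le Ts^*,\qquad
\sum_{t=1}^T\sum_n\mathbb E\bigl[Q_n(t)(d-D_nx_n^*(t))\bigr]\le0 .
$$

These are the properties of the optimal policy that [1, Appendix D] uses tacitly. Theorems 1 and 2 therefore also hold in any availability model in which that comparison is justified.

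## V. Numerical Examples

The figures below are evaluations of the bounds, and no simulation is involved.

Take $N=30$ and $D=100$, which agree with the experimental setting of [1]. Let $d=1$ and $K=10$, so that $V=1000$. Give one device mean cost $1/4$ and the others mean cost $3/4$. At $T=10^6$, Theorem 3 gives

$$
R(T)\ge29\cdot\tfrac12\cdot\left(\tfrac1{40}-\tfrac1{100}\right)=0.2175 .
$$

The right side of (1) is less than $0.015+0.0998+0.0002=0.115$. Hence (1) fails, for all cost distributions with these means and every tie-breaking rule.

For an example of sharpness, take $N=30$, $K=970$, $D=10^5$ and $\Delta=1$. For all large multiples $T$ of $1000$, Theorems 2 and 3 give $0.0287<R(T)<0.0310$. The right side of (1) tends to a value below $2\times10^{-7}$.

## VI. Conclusion

We proved the regret guarantee for CU-UCB from its selection rule, weak duality, one telescoping sum and one confidence event. The printed form (1) is false in general, and we showed that it holds once $V$ is tuned to the horizon. For arbitrary $V$ the queue term must depend on the dataset sizes. The term $d\sum_nD_n/V$ is always valid and is sharp up to a factor $1-1/N$.

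## Appendix

### A. Proof of Theorem 1

Let $a_m\in\mathbb R^N$ have coordinates $d-D_n\mathbf 1\{n=m\}$, so that $Q(t+1)$ is the positive part of $Q(t)+a_{n(t)}$. Define

$$
\ell(m,q)=s_m+\frac{\langle q,a_m\rangle}V,\qquad
e_m(t)=s_m-\tilde s_m(t),\qquad
\varepsilon(t)=e_{n(t)}(t)-\min_{m\in\mathcal N}e_m(t).
$$

Since $\langle q,a_m\rangle=d\sum_nq_n-q_mD_m$, rule (6) says that $n(t)$ minimizes $\ell(m,Q(t))-e_m(t)$ over the available devices. Hence

$$
s_{n(t)}\le\min_{m\in\mathcal N_A(t)}\ell(m,Q(t))\;-\;\frac{\langle Q(t),a_{n(t)}\rangle}V\;+\;\varepsilon(t). \tag{9}
$$

We sum over $t\le T$ and bound the three terms in turn.

*Step 1: the first term totals at most $Ts^*$ in expectation.* For fixed $q\ge0$ let $g(q)=\mathbb E\min_{m\in\mathcal N_A(1)}\ell(m,q)$. Any feasible policy, with selections $m(t)$, satisfies

$$
g(q)\le\frac1H\sum_{t=1}^H\mathbb E[s_{m(t)}]+\frac1V\Bigl\langle q,\ \frac1H\sum_{t=1}^H\mathbb E[a_{m(t)}]\Bigr\rangle\qquad\text{for all }H.
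$$

By (2), the last term has upper limit at most $0$ as $H\to\infty$. So $g(q)\le s^*$. Because $Q(t)\ge0$ is independent of $\mathcal N_A(t)$, the first term of (9) has mean $\mathbb E\,g(Q(t))\le s^*$.

*Step 2: the second term totals at most $BT/V$.* Taking positive parts does not increase the Euclidean norm, and $\|a_m\|^2\le2B$. Therefore

$$
\|Q(t+1)\|^2\le\|Q(t)\|^2+2\langle Q(t),a_{n(t)}\rangle+2B .
$$

Summing from $Q(1)=0$ gives $-\sum_{t\le T}\langle Q(t),a_{n(t)}\rangle\le BT$.

*Step 3: the third term totals at most $(2+\sqrt6)\sqrt{NT\ln T}+3N$ in expectation.* Hoeffding's inequality [14] states that the average of $k$ independent $[0,1]$-valued variables with mean $s$ exceeds $s+u$, for $u\ge0$, with probability at most $e^{-2ku^2}$. The same bound holds for falling below $s-u$.

By Assumption 1, we may regard the costs of device $n$ as an i.i.d. list drawn in advance, with the next entry revealed at each selection (cf. [15, Section 4.6]). Let $\hat s_{n,k}$ be the average of its first $k$ entries. Call round $t$ *good* if

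$$
-\sqrt{\frac{\ln T}k}\le\hat s_{n,k}-s_n\le\sqrt{\frac{3\ln t}{2k}}\qquad\text{for all }n\in\mathcal N,\ 1\le k<t,
$$

and *bad* otherwise. By a union bound, the expected number of bad rounds is at most

$$
N\sum_{t=2}^T(t-1)\left(T^{-2}+t^{-3}\right)\le\frac N2+N\sum_{t\ge2}\frac1{t(t+1)}=N .
$$

Since $\varepsilon(t)\le2$ always, the bad rounds contribute at most $2N$ in expectation.

In a good round, (5) gives $e_m(t)\ge0$ for every $m$, so $\varepsilon(t)\le e_{n(t)}(t)$. This is at most $1$ if $n(t)$ is selected for the first time. If it has been selected $k\ge1$ times before, (5) gives $e_{n(t)}(t)\le c/\sqrt k$ with $c=(1+\sqrt{3/2})\sqrt{\ln T}$. Group the rounds by device and use $\sum_{k\le j}k^{-1/2}\le2\sqrt j$. By Cauchy–Schwarz and $\sum_n\Gamma_n(T)=T$, the good rounds contribute at most

$$
\sum_n\Bigl(1+2c\sqrt{\Gamma_n(T)}\Bigr)\le N+2c\sqrt{NT}=N+(2+\sqrt6)\sqrt{NT\ln T}.
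$$

Adding the three bounds and dividing by $T$ proves (7). ∎

### B. Proof of Theorem 2

Only Step 2 changes. Fix $n$, and write $u=D_nx_n(t)-d$ and $y=Q_n(t)-Q_n(t+1)$. By (4), either $y=u$ or $Q_n(t+1)=0$. Hence

$$
Q_n(t)\,u=Q_n(t+1)\,y+yu .
$$

The first summand equals $\frac12\bigl(Q_n(t)^2-Q_n(t+1)^2-y^2\bigr)$. The second is at most $(D_n-d)y+dD_n$: if $x_n(t)=1$ then $u=D_n-d$, and if $x_n(t)=0$ then $y=u=-d$ and equality holds. Summing over $t$ and using $D_n\ge d$ gives

$$
\sum_{t=1}^TQ_n(t)\bigl(D_nx_n(t)-d\bigr)\le-\tfrac12Q_n(T+1)^2-(D_n-d)Q_n(T+1)+dD_nT\le dD_nT .
$$

Summing over $n$ yields $-\sum_{t\le T}\langle Q(t),a_{n(t)}\rangle\le Td\sum_nD_n$. ∎

### C. Proof of Theorem 3

Here rule (6) minimizes $K\tilde s_m(t)-Q_m(t)$. Since the estimates lie in $[0,1]$,

$$
Q_{n(t)}(t)\ge Q_m(t)-K\qquad\text{for all }m\text{ and }t. \tag{10}
$$

We claim that every queue stays below $K+N$. The queues are integers and grow by at most one per round. If the claim fails, let $t$ be the first round in which some $Q_m(t)$ equals $K+N$. Before round $t$ all queues are at most $D-1$, so each round resets the selected queue to $0$ and raises every other queue by one.

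It follows that $m$ is not selected in the rounds $t-N+j$ with $0\le j<N$, and that $Q_m(t-N+j)=K+j$. Some other device $n$ is then selected twice in these $N$ rounds, say at offsets $i<j$. This gives

$$
Q_n(t-N+j)\le j-i-1<j=Q_m(t-N+j)-K,
$$

which contradicts (10) and proves the claim.

A device left unselected for $K+N$ consecutive rounds would violate the claim. So each device is selected at least $T/(K+N)$ times, and the average expected cost is at least $s_1+(N-1)\Delta/(K+N)$.

Now consider the policy that picks each $n\ge2$ with probability $1/D$ and device $1$ otherwise. It is feasible because $D\ge N$, so $s^*\le s_1+(N-1)\Delta/D$. Subtracting gives (8). ∎
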